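# The Complexity of Non-Rectangular $L_p$ Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider robust Markov decision processes whose whole transition kernel ranges over one $L_p$ ball of valid kernels. Kumar et al. gave a non-convex dual formulation for this model, and later a polynomial-time policy evaluation algorithm for $p=1$. We determine the complexity of both evaluation and optimization for every fixed rational $p$. For $1<p\le2$, both take time polynomial in the input length and $\log(1/\epsilon)$. For $2<p<\infty$, evaluation is NP-hard even with one action. For $p=1$, optimization is NP-hard.

With $S$ states and $1+2/S\le p\le2$, we show that evaluation is a convex program, that strong duality holds, and that logarithmically many convex programs yield an $\epsilon$-optimal policy. This range is nearly sharp, since optimization remains NP-hard when $p-1$ is of order $1/(S\log S)$.

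## 1 Introduction

A robust Markov decision process (MDP) judges a policy by its worst return over a set of transition kernels [3, 4]. Dynamic programming applies when the set is rectangular, meaning that it is a product over states. Such a set lets all states be maximally perturbed at once. A shared budget is less pessimistic, but for general coupled sets even evaluating one policy is NP-hard [5].

Kumar et al. [1] proposed the $L_p$ ball around a nominal kernel as a coupled set that might escape this hardness. Their main theorem writes the optimal robust return as a max–min of a fractional function over occupancy matrices and rank-one perturbations. They ask how this non-convex form can be used algorithmically. Their evaluation method needs an oracle for a matrix norm problem, which they approximate for $p=2$. The conference version [2] evaluates policies in polynomial time for $p=1$.

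Our starting point is that the ball consists of valid kernels only if the nominal chain mixes at a rate tied to the radius. This limits the feedback of a perturbation on the occupancy measure to a factor $S^{-1/p}$, whatever the discount. Tractability then depends on whether the ball is curved enough to absorb that feedback.

**Contributions.** We make no assumption beyond those of [1].

- We classify evaluation and optimization as polynomial or NP-hard for every fixed rational $p$ (Theorem 3.1).
- For $1+2/S\le p\le2$, we replace the fractional dual by a convex evaluation program and a minimax theorem. For $p=2$ the robust return has a closed form.
- In that range we find an $\epsilon$-optimal policy in $O(\log\frac{SA}{(1-\gamma)\epsilon})$ polynomial-time rounds. The bound stated in [1] is $O(\epsilon^{-8})$ iterations with the matrix norm oracle.

### 1.1 Related Work

**Rectangular $L_p$ robust MDPs.** These admit regularized Bellman operators and rank-one worst kernels [6, 7]. Asadi et al. [8] show that exact value comparison for rectangular $L_p$ sets is as hard as comparing sums of roots. That obstacle is numerical. Our lower bounds hold at inverse-polynomial accuracy.

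**Non-rectangular robust MDPs.** Hardness for general polytopes is proved in [5] and sharpened in [9]. Coupled reward uncertainty is treated in [10]. For kernel uncertainty, Li, Kuhn and Sutter [11] give one evaluation method whose cost is exponential in the dimension and another whose error depends on the degree of non-rectangularity.

**Robust policy gradient.** The $O(\epsilon^{-8})$ bound relies on a general convergence claim in [12], which Kitamura et al. [13] refuted. They also prove that optimization is NP-hard for finite sets of kernels, and they identify uniqueness of the worst kernel as a sufficient condition for convergence. Their hard sets are built from the input formula, whereas ours is always a norm ball.

**Hidden convexity.** Polyak [14] showed that smooth regular maps send small Euclidean balls to convex sets. Uderzo [15] extended this to spaces that include $\ell_p$ for $1<p\le2$. Balashov, Polyak and Tremba [16] use curvature of the feasible set to reach global minima of non-convex functions. Our positive results follow the same principle. What is new is that it applies at every valid radius, and that it extends to the maximization over policies.

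## 2 Preliminary

There are $S\ge2$ states and $A$ actions, a reward $R\in[0,1]^{SA}$, an initial distribution $\mu$ and a discount $\gamma\in(0,1)$. Other bounded rewards reduce to this case by an affine change. Kernels are $SA\times S$ matrices, and $\|\cdot\|_p$ is the entrywise norm, with $1/p+1/q=1$. Policies are stationary and randomized unless stated otherwise. We write $x_+$ for the entrywise positive part.

Let $d_P^\pi\in\mathbb R^{SA}$ be the discounted occupancy measure and $J_P^\pi=\langle d^\pi_P,R\rangle$ the return. For a nominal kernel $\hat P$ and a radius $\beta>0$, define

$$\mathcal U_p=\{\hat P-\beta Z:\ Z\mathbf 1=0,\ \|Z\|_p\le1\},\qquad J^\pi_{\mathcal U_p}=\min_{P\in\mathcal U_p}J^\pi_P,\qquad J^*_{\mathcal U_p}=\max_\pi J^\pi_{\mathcal U_p}.$$

**Standing assumption** (as in [1]). Every matrix in $\mathcal U_p$ is nonnegative.

Put $T=1/(1-\gamma)$, $\rho=\gamma\beta$ and

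$$\mathcal K=\{k\in\mathbb R^S:\ k\perp\mathbf 1,\ \|k\|_p\le1\},\qquad \sigma_q(v)=\max_{k\in\mathcal K}\langle k,v\rangle .$$

We use the matrices

$$(Mv)(s,a)=v(s)-\gamma(\hat Pv)(s,a),\qquad (H^\pi x)(s)=\sum_a\pi(a|s)x(s,a),$$

$$D^\pi=(I-\gamma H^\pi\hat P)^{-1},\qquad L^\pi=(D^\pi H^\pi)^\top .$$

The nominal value, occupancy and return are $v^\pi=D^\pi H^\pi R$, $d^\pi=L^\pi\mu$ and $J^\pi=\langle\mu,v^\pi\rangle$.

**Computational problems.** The data, including $\gamma$ and $\epsilon\in(0,1)$, are rational and written in binary.

- *Evaluation* asks for $J^\pi_{\mathcal U_p}$ within $\epsilon$, given $\pi$.
- *Optimization* asks for $J^*_{\mathcal U_p}$ within $\epsilon$, together with an $\epsilon$-optimal policy.

Polynomial time means polynomial in the input length and $\log(1/\epsilon)$.

## 3 Method

The following theorem collects our results. All proofs are in the appendix.

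**Theorem 3.1.** For each fixed $p$, rational or infinite, the complexity is as follows.

| | $p=1$ | $1<p\le2$ | $2<p<\infty$ | $p=\infty$ |
|---|---|---|---|---|
| Evaluation | polynomial [2] | **polynomial** | **NP-hard** | polynomial |
| Optimization | **NP-hard** | **polynomial** | **NP-hard** | polynomial |

Hardness holds with $\gamma=1/2$ and $\epsilon=S^{-O(1)}$. If $p$ is part of the input, both problems remain polynomial in the range

$$1+2/S\le p\le2. \tag{C}$$

The last column is the rectangular case and is included for completeness. Condition (C) always holds for $p=2$. For any other fixed $p\in(1,2)$, it fails for only finitely many $S$.

The basic estimate is the following consequence of the standing assumption.

**Lemma 3.2.** For every $p$, every policy $\pi$ and every $z\perp\mathbf 1$,
$$\rho\|L^\pi z\|_q\le S^{-1/p}\|z\|_p.$$

### 3.1 Dual Formulation

We describe a perturbation by the net flow $z$ that it moves between states. Define

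$$d^\pi[z]=L^\pi(\mu-\rho z),\qquad \mathcal Z^\pi=\{z\perp\mathbf 1:\ \|z\|_p\le\|d^\pi[z]\|_q\}.$$

The next lemma adapts the Rigal–Gaches description of perturbed linear systems [17].

**Lemma 3.3.** For every $p$, we have $\{d^\pi_P:P\in\mathcal U_p\}=\{d^\pi[z]:z\in\mathcal Z^\pi\}$. Consequently $\mathcal Z^\pi\subseteq T\mathcal K$ and

$$J^\pi_{\mathcal U_p}=J^\pi-\rho\max_{z\in\mathcal Z^\pi}\langle z,v^\pi\rangle. \tag{1}$$

The constraint defining $\mathcal Z^\pi$ compares two convex functions. Under (C), the first is more curved than the second.

**Proposition 3.4.** Under (C), the function $g(z)=\frac12\|z\|_p^2-\frac12\|d^\pi[z]\|_q^2$ is strongly convex on $\mathbf 1^\perp$. Hence (1) is a convex program.

To optimize over policies, define for $k\in\mathcal K$

$$W(k)=\max_{d,t}\big\{\langle d,R\rangle:\ d\ge0,\ \ \|d\|_q\le t\le T,\ \ M^\top d=\mu-\rho tk\big\},$$

$$F_k(v)=\langle\mu,v\rangle+T\big(\|(R-Mv)_+\|_p-\rho\langle k,v\rangle\big)_+ .$$

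These are dual convex programs: $W(k)=\inf_vF_k(v)$.

**Theorem 3.5 (Strong duality).** Under (C),

$$J^*_{\mathcal U_p}=\min_{P\in\mathcal U_p}\max_\pi J^\pi_P=\min_{k\in\mathcal K}W(k)=\min_v\big\{\langle\mu,v\rangle:\ \|(R-Mv)_+\|_p\le\rho\,\sigma_q(v)\big\}.$$

In particular, no history-dependent policy has robust return above $J^*_{\mathcal U_p}$.

The non-convex set of occupancy matrices in [1] no longer appears. At $\beta=0$, the last two expressions reduce to the usual linear programs of an MDP.

### 3.2 Robust Policy Evaluation

**Theorem 3.6.** Under (C), evaluation takes polynomial time. For $p=2$, put

$$\Phi=I-\tfrac1S\mathbf 1\mathbf 1^\top,\quad B=\rho L^\pi\Phi,\quad N=I-B^\top B,\quad h=B^\top d^\pi,\quad \bar v=\Phi v^\pi.$$

Then

$$J^\pi_{\mathcal U_2}=J^\pi+\rho\,\bar v^\top N^{-1}h-\rho\sqrt{\big(\|d^\pi\|_2^2+h^\top N^{-1}h\big)\,\bar v^\top N^{-1}\bar v}.$$

The formula is exact and costs $O(S^3+S^2A)$ arithmetic operations and one square root. The approximate method of [1] costs $O(S^3A^3\log\epsilon^{-1})$.

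Tractability ends as soon as $p$ exceeds 2.

**Theorem 3.7.** For each fixed rational $p\in(2,\infty)$, evaluation is NP-hard with $A=1$, $\gamma=1/2$ and $\epsilon=S^{-O(1)}$. Hence so is approximating $J^*_{\mathcal U_p}$.

## 4 Identifying the Adversary

Kumar et al. [1] show that some worst kernel is a rank-one perturbation of $\hat P$. Under (C), there is no other worst kernel, apart from one trivial case.

**Theorem 4.1.** Assume (C) and let $v^\pi$ be non-constant. Then (1) has a unique maximizer $z$. With $d=d^\pi[z]$ and powers taken entrywise, the only worst kernel is

$$P=\hat P-\beta\Big(\frac d{\|d\|_q}\Big)^{q-1}\frac{z^\top}{\|z\|_p}.$$

The two hard regimes correspond to two ways in which the ball loses curvature.

- **For $2<p<\infty$**, a small coordinate $x$ costs $|x|^p$ of the budget but can return a gain of order $x^2$. The adversary then perturbs many states slightly, and choosing the signs is a maximum cut problem.
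- **For $p=1$**, the adversary has polynomially many extreme choices, so evaluation is easy. Many of them can be worst at once, and a policy that answers them all must solve a satisfiability problem.

## 5 Policy Improvement

A nearly optimal solution of $W(k)$ certifies its own policy, provided that $k$ is nearly the best direction for $v$.

**Lemma 5.1.** Assume (C) and $\mu\ge\mu_0\mathbf 1>0$. Let $(d,t)$ be feasible for $W(k)$, let $\pi(a|s)\propto d(s,a)$, and suppose $F_k(v)-\langle d,R\rangle\le\delta$. Then

$$F_k(v)-J^\pi_{\mathcal U_p}\le10\,t\rho\big(\sigma_q(v)-\langle k,v\rangle\big)+31\,T\delta/\mu_0 .$$

This suggests alternating between $v$ and $k$, which is an instance of the concave–convex procedure [18]. That procedure has no global guarantee in general. Here Lemma 5.1 provides one.

> **Algorithm 1.**
>
> Set $\mu_0=\epsilon/(4TS)$, $\delta=\epsilon\mu_0/(200\,TSA)$ and $k_0=0$. Replace $\mu$ by $(1-S\mu_0)\mu+\mu_0\mathbf 1$. For $n=0,1,\dots$:
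>
> 1. Find $v_n$, and $(d_n,t_n)$ feasible for $W(k_n)$, with $F_{k_n}(v_n)-\langle d_n,R\rangle\le\delta$.
> 2. Find $k_{n+1}\in\mathcal K$ with $\rho\langle k_{n+1},v_n\rangle\ge\rho\sigma_q(v_n)-\delta/T$.
> 3. Set $\Delta_n=\rho\langle k_{n+1}-k_n,v_n\rangle$. If $t_n\Delta_n\le\epsilon/40$, return the policy $\pi_n(a|s)\propto d_n(s,a)$ and the number $F_{k_n}(v_n)$.

**Theorem 5.2.** Under (C), Algorithm 1 stops after $O(\log(SAT/\epsilon))$ rounds, with an absolute implied constant. Each round takes polynomial time. The returned number is within $\epsilon$ of $J^*_{\mathcal U_p}$, and the returned policy satisfies

$$J^{\pi_n}_{\mathcal U_p}\ge\min_{P\in\mathcal U_p}\max_\pi J^\pi_P-\epsilon .$$

The next proposition supplies the remaining polynomial cases of Theorem 3.1.

**Proposition 5.3.** Both problems take polynomial time for each fixed rational $p\in(1,2]$ when $S<2/(p-1)$. The same holds for $p=\infty$ and all $S$.

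The lower limit on $p-1$ in (C) is sharp up to a factor $O(\log S)$, unless P = NP.

**Theorem 5.4.** There are absolute constants $c_0,c_1>0$ with the following property. Let $A=3$, $\gamma=1/2$, $\epsilon=c_1S^{-2}$, and let $p=p(S)$ be any polynomial-time computable rational with $1\le p\le1+c_0/(S\ln S)$. Then finding an $\epsilon$-optimal policy is NP-hard, and so is computing $J^*_{\mathcal U_p}$ within $\epsilon$.

## 6 Discussion

For fixed finite $p$, a shared $L_p$ budget gives a tractable optimization problem exactly when $1<p\le2$, unless P = NP.

The lower bounds concern inverse-polynomial accuracy, and coarse evaluation remains easy. For finite $p$, Lemmas 3.2 and 3.3 place the penalty $J^\pi-J^\pi_{\mathcal U_p}$ between the two numbers $\rho\|d^\pi\|_q\sigma_q(v^\pi)/(1\pm S^{-1/p})$.

**Future Work.** Our algorithms use the standing assumption, which forces every nominal transition probability to be at least $\beta/2$. For larger balls intersected with the simplex, only the lower bounds carry over. For $p>2$ we prove hardness of the optimal value, and leave open the problem of finding a good policy without its value. The logarithmic gap near $p=1$ also remains.

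## Appendix A. Helper Results

We use three known facts.

**Fact A.1** ([19]). Let $1<p\le2$ and $f_r=\frac12\|\cdot\|_r^2$. The remainder $f_r(y)-f_r(x)-\langle\nabla f_r(x),y-x\rangle$ is at least $\frac{p-1}2\|y-x\|_p^2$ for $r=p$. It is at most $\frac{q-1}2\|y-x\|_q^2$ for $r=q$.

**Fact A.2** (ellipsoid method, [20, §4.3]). Let $f,g$ be convex functions on a rational affine space, computable to any precision in polynomial time. Suppose $\{g\le0\}$ lies in a ball of radius $2^\ell$, both functions are $2^\ell$-Lipschitz within distance one of that set, and a rational point with $g\le-2^{-\ell}$ is given. Then a rational point of $\{g\le0\}$ that minimizes $f$ within $2^{-\ell}$ can be found in time polynomial in $\ell$ and the input length.

**Fact A.3** ([21]). First-order sentences over the reals with a fixed number of variables can be decided in time polynomial in the formula length, the degrees and the coefficient lengths. Real algebraic witnesses for the leading existential variables can be found in the same time.

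We also use a standard consequence of the resolvent identity. The returns of two Markov reward chains $(P,r)$ and $(P',r')$ with the same initial distribution differ by at most

$$T\|r-r'\|_\infty+T^2\|r\|_\infty\max_s\|P_s-P'_s\|_1. \tag{2}$$

Let $c=\max_{k\in\mathcal K}k(s)$, which does not depend on $s$. The vector $2^{-1/p}(e_s-e_{s'})$ shows that $c\ge2^{-1/p}$. Applying the standing assumption to matrices $Z$ with one nonzero row gives

$$\hat P(s'|s,a)\ge\beta c\qquad\text{for all }s,a,s'. \tag{3}$$

**Proof of Lemma 3.2.** Write $\operatorname{sp}(x)=\max x-\min x$. Let $\|x\|_p\le1$ and $w=D^\pi H^\pi x$, so that $w=H^\pi x+\gamma H^\pi\hat Pw$. We have $\operatorname{sp}(H^\pi x)\le\operatorname{sp}(x)\le2^{1/q}$. By (3), $\operatorname{sp}(H^\pi\hat Pw)\le(1-S\beta c)\operatorname{sp}(w)$. Therefore

$$(1-\gamma+S\rho c)\operatorname{sp}(w)\le2^{1/q},\qquad\text{and so}\qquad\rho\operatorname{sp}(w)\le2/S.$$

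For $z\perp\mathbf 1$, it follows that

$$\rho\langle L^\pi z,x\rangle=\rho\langle z,w\rangle\le\tfrac\rho2\|z\|_1\operatorname{sp}(w)\le S^{1/q-1}\|z\|_p .$$

Maximize over $x$. ∎

**Lemma A.4.** Under (C), $\theta:=S^{-1/p}/(p-1)\le4/5$.

*Proof.* Put $x=p-1$. Since $S\ge2/x$, we have $\theta\le(2x^x)^{-1/(1+x)}$. This is at most $4/5$ exactly when $x\ln(4x/5)\ge-\ln(8/5)$. The left side is at least $-5/(4e)>-0.46$, and $\ln(8/5)>0.46$. ∎

## Appendix B. Dual Formulation

Say that $d\in\mathbb R^{SA}$ *follows* $\pi$ if $d(s,a)=m(s)\pi(a|s)$ for some $m\in\mathbb R^S$, called its state marginal. Since $H^\pi M=(D^\pi)^{-1}$, the vector $d^\pi[z]$ is the unique solution of $M^\top d=\mu-\rho z$ that follows $\pi$. Its entries sum to $T$ when $z\perp\mathbf 1$.

**Proof of Lemma 3.3.** For $P=\hat P-\beta Z\in\mathcal U_p$, the occupancy $d^\pi_P$ is the unique vector following $\pi$ that solves the flow equation

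$$M^\top d=\mu-\rho Z^\top d. \tag{4}$$

Thus $d^\pi_P=d^\pi[z]$ with $z=Z^\top d^\pi_P\perp\mathbf 1$. Hölder's inequality in each column of $Z$ gives $\|z\|_p\le\|Z\|_p\|d^\pi_P\|_q$, so $z\in\mathcal Z^\pi$.

Conversely, let $z\in\mathcal Z^\pi$ and $d=d^\pi[z]\ne0$. Choose $b$ with $\|b\|_p=1$ and $\langle b,d\rangle=\|d\|_q$. The matrix $Z=bz^\top/\|d\|_q$ satisfies $Z\mathbf 1=0$, $\|Z\|_p\le1$ and $Z^\top d=z$. So $d$ solves (4) and equals $d^\pi_{\hat P-\beta Z}$.

In particular $d\ge0$ and $\|z\|_p\le\|d\|_1=T$. Finally, $\langle d^\pi[z],R\rangle=\langle\mu-\rho z,v^\pi\rangle$, which gives (1). ∎

**Proof of Proposition 3.4.** By Fact A.1 and Lemma 3.2, the first-order remainder of $g$ between $z$ and $z'$ is at least

$$\tfrac12\big[(p-1)-(q-1)S^{-2/p}\big]\|z'-z\|_p^2=\tfrac{p-1}2(1-\theta^2)\|z'-z\|_p^2 .$$

Here we used $(p-1)(q-1)=1$. Now apply Lemma A.4. ∎

**Proof of Theorem 3.5.** Let $\bar J=\min_{P\in\mathcal U_p}\max_\pi J^\pi_P$, so that $J^*_{\mathcal U_p}\le\bar J$. By Hölder's inequality,

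$$F_k(v)=\max_{d\ge0,\ \|d\|_q\le t\le T}\Big[\langle\mu,v\rangle+\langle d,R-Mv\rangle-\rho t\langle k,v\rangle\Big]. \tag{5}$$

The bracket is affine in each of $v$ and $(d,t)$, and the maximum is over a compact convex set. The minimax theorem therefore gives $\inf_vF_k(v)=W(k)$.

Fix $k$ and $v$. Put $u=(R-Mv)_+$ and $h=\|u\|_p-\rho\langle k,v\rangle$. Let $b=u/\|u\|_p$, or $b=0$ if $u=0$. Since $0\le b\le\mathbf 1$, the matrix $Z=bk^\top$ satisfies

$$R-Mv-\rho Zv\le hb\le h_+\mathbf 1 .$$

Pair this with any occupancy $d$ of the kernel $\hat P-\beta Z\in\mathcal U_p$. By (4), $\langle d,R\rangle\le\langle\mu,v\rangle+Th_+$. Hence

$$\bar J\le F_k(v)\qquad\text{for all }k\in\mathcal K\text{ and all }v. \tag{6}$$

Now let $\hat P-\beta Z$ attain $\bar J$, and let $v$ be its optimal value function. Bellman's inequality reads $R-Mv\le\rho Zv$. Therefore

$$\|(R-Mv)_+\|_p\le\rho\|Zv\|_p\le\rho\sigma_q(v).$$

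Any $v$ with $\|(R-Mv)_+\|_p\le\rho\sigma_q(v)$ has $F_k(v)=\langle\mu,v\rangle$ for a $k$ attaining $\sigma_q(v)$. Together with (6), this shows that the last three expressions in the theorem equal $\bar J$.

Theorem 5.2, whose proof uses only the facts just established, gives $J^*_{\mathcal U_p}\ge\bar J-\epsilon$ for every $\epsilon>0$. (Its convergence argument does not need rational data.) Finally, no history-dependent policy earns more than $\bar J$ against the kernel attaining $\bar J$. ∎

## Appendix C. Robust Policy Evaluation

**Proof of Theorem 3.6.** Apply Fact A.2 to (1) on $\mathbf 1^\perp$, with $g$ from Proposition 3.4. The feasible set lies in $T\mathcal K$, and $g(0)=-\frac12\|d^\pi\|_q^2\le-\frac12(SA)^{-2}$. By Lemma 3.2, the Lipschitz constants are polynomial in $S$ and $T$.

For $p=2$, Lemma 3.2 bounds the spectral norm of $B$ by $S^{-1/2}$, so $N$ is positive definite. The constraint $\|z\|_2^2\le\|d^\pi-Bz\|_2^2$ becomes

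$$(z+N^{-1}h)^\top N(z+N^{-1}h)\le\|d^\pi\|_2^2+h^\top N^{-1}h .$$

On this ellipsoid, $\langle z,\bar v\rangle$ is maximized at a boundary point $z=-N^{-1}h+sN^{-1}\bar v$ with $s\ge0$, unless $\bar v=0$, which is trivial. That point lies in $\mathbf 1^\perp$, because $N\mathbf 1=\mathbf 1$ and $h,\bar v\perp\mathbf 1$. Substituting it into (1) gives the formula. The operation count follows because $H^\pi(H^\pi)^\top$ is diagonal. ∎

**Proof of Theorem 4.1.** The objective in (1) is a nonzero linear function on $\mathbf 1^\perp$, so every maximizer has $g(z)=0$. The midpoint of two distinct maximizers would be a maximizer with $g<0$. So $z$ is unique.

Any worst kernel $\hat P-\beta Z$ therefore has occupancy $d$ and satisfies $Z^\top d=z$ with $\|z\|_p=\|d\|_q$. Hölder's inequality is then tight in each column of $Z$. Hence each column is a multiple of $(d/\|d\|_q)^{q-1}$, and $Z^\top d=z$ determines the multiples. ∎

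The reduction in Appendix E.2 needs an explicit formula for $p=1$. It specializes the fractional formula of [1] and recovers the tractability shown in [2].

**Lemma C.1.** For $p=1$,

$$J^\pi-J^\pi_{\mathcal U_1}=\max_{s,a,\ i\ne j}\ \frac{\rho\,d^\pi(s,a)\,\big(v^\pi(i)-v^\pi(j)\big)}{2+\rho\,\pi(a|s)\,(D^\pi_{is}-D^\pi_{js})}, \tag{7}$$

and every denominator lies in $[2-2/S,\,2+2/S]$.

*Proof.* Let $z\in\mathcal Z^\pi$, and let $t=d^\pi[z](s,a)$ be the largest entry of $d^\pi[z]$. Then $z=tk$ with $k\in\mathcal K$, and

$$t=\frac{d^\pi(s,a)}{1+\rho(L^\pi k)(s,a)}.$$

By Lemma 3.2 the denominator is within $1/S$ of $1$. Conversely, for any $(s,a)$ and $k\in\mathcal K$, this value of $t$ gives $tk\in\mathcal Z^\pi$. So (1) maximizes a linear-fractional function of $k$ for each $(s,a)$. The maximum is attained at a vertex $(e_i-e_j)/2$ of $\mathcal K$. ∎

## Appendix D. Robust Policy Improvement

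In Sections D.1 and D.2 we assume (C) and $\mu\ge\mu_0\mathbf 1>0$.

### D.1 The certificate

**Lemma D.1.** Let $k\in\mathcal K$, $0\le t\le T$ and $d=d^\pi[tk]$. The state marginal of $d$ is at least $\mu$, and $\|d\|_q\le T-\mu_0/2$.

*Proof.* By (3), $H^\pi\hat P=\beta c\mathbf 1\mathbf 1^\top+N$ with $N$ nonnegative and substochastic. The marginal $m$ sums to $T$, so the flow equation reads

$$m=\mu+\rho(cT\mathbf 1-tk)+\gamma N^\top m .$$

The middle term is nonnegative, and the Neumann series gives $m\ge\mu$. Thus $\|d\|_1=T$ and, since $S\ge2$, $\|d\|_\infty\le T-\mu_0$. By interpolation and the weighted AM–GM inequality,

$$\|d\|_q\le T^{1/q}(T-\mu_0)^{1/p}\le T-\mu_0/p\le T-\mu_0/2.\qquad∎$$

The next lemma converts approximate first-order optimality at one flow $z$ into a bound over all of $\mathcal Z^\pi$.

**Lemma D.2.** Let $z\perp\mathbf 1$, $d=d^\pi[z]$ and $\max(\|z\|_p,\|d\|_q)\le t$. Suppose that $u\in\mathbb R^{SA}$, $v\in\mathbb R^S$ and $\Lambda,e\ge0$ satisfy

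$$\|u\|_p\le\Lambda,\qquad\rho\sigma_q(v)\le\Lambda,\qquad\langle d,u\rangle\ge t\Lambda-e,\qquad\rho\langle z,v\rangle\ge t\Lambda-e .$$

Then $\rho\langle z',v\rangle-\langle d^\pi[z'],u\rangle\le9e$ for every $z'\in\mathcal Z^\pi$.

*Proof.* The case $\Lambda=0$ is trivial. Otherwise put $\tau=\Lambda/t$ and $d'=d^\pi[z']$. For $x\in\mathbb R^{SA}$ and $y\perp\mathbf 1$, define

$$\phi(x)=\tfrac\tau2\|x\|_q^2-\langle x,u\rangle+\tfrac{t\Lambda}2,\qquad\psi(y)=\tfrac\tau2\|y\|_p^2-\rho\langle y,v\rangle+\tfrac{t\Lambda}2 .$$

We have $\phi(x)\ge\frac\tau2(\|x\|_q-t)^2\ge0$, and likewise $\psi\ge0$. The hypotheses give $\phi(d)\le e$ and $\psi(z)\le e$. Let $r=\sqrt{\psi(z')}$.

By Fact A.1, $\psi(y)\ge\frac{\tau(p-1)}2\|y-y^*\|_p^2$, where $y^*$ minimizes $\psi$. The triangle inequality gives

$$\|z'-z\|_p\le\sqrt{\tfrac2{\tau(p-1)}}\,(\sqrt e+r).$$

The function $\phi$ is nonnegative and $\tau(q-1)$-smooth, so $\|\nabla\phi(d)\|_p^2\le2\tau(q-1)\phi(d)$. Insert this into the upper bound of Fact A.1 and use Lemma 3.2:

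$$\sqrt{\phi(d')}\le\sqrt{\phi(d)}+\sqrt{\tfrac{\tau(q-1)}2}\,\|d'-d\|_q\le\sqrt e+\theta(\sqrt e+r).$$

Since $\|z'\|_p\le\|d'\|_q$ and $\theta\le4/5$,

$$\rho\langle z',v\rangle-\langle d',u\rangle\le\phi(d')-\psi(z')\le\big(\tfrac95\sqrt e+\tfrac45r\big)^2-r^2=9e-\tfrac9{25}(r-4\sqrt e)^2.\qquad∎$$

**Proof of Lemma 5.1.** The vector $d$ follows its induced policy, so $d=d^\pi[tk]$ and Lemma D.1 applies. Write $R-Mv=u-w$ as positive part minus negative part. Put

$$h=\|u\|_p-\rho\langle k,v\rangle,\qquad\Delta=\rho\big(\sigma_q(v)-\langle k,v\rangle\big),\qquad\Lambda=\max\big(\|u\|_p,\rho\sigma_q(v)\big).$$

From $M^\top d=\mu-\rho tk$ we obtain

$$\delta\ge F_k(v)-\langle d,R\rangle=(Th_+-th)+\big(t\|u\|_p-\langle d,u\rangle\big)+\langle d,w\rangle. \tag{8}$$

All three terms on the right are nonnegative.

The number $x=\Lambda-\rho\sigma_q(v)$ is at most $\min(h_+,\|u\|_p)$. By Lemma D.1 and (8),

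$$\tfrac{\mu_0}2x\le(T-\|d\|_q)x\le(T-t)h_++(t-\|d\|_q)\|u\|_p\le\delta .$$

Hence $e_0:=t\Lambda-\rho t\langle k,v\rangle=t\Delta+tx\le t\Delta+2T\delta/\mu_0$. Equation (8) also gives

$$t\Lambda-\langle d,u\rangle=e_0-th+\big(t\|u\|_p-\langle d,u\rangle\big)\le e_0+\delta,\qquad Th_+\le th+\delta\le e_0+\delta .$$

So Lemma D.2 applies with $z=tk$ and $e=t\Delta+3T\delta/\mu_0$, and $\langle\mu,v\rangle\ge F_k(v)-e$.

Let $z'\in\mathcal Z^\pi$ and $d'=d^\pi[z']$. Both $d$ and $d'$ follow $\pi$, so $d'\le(T/\mu_0)d$ by Lemma D.1. Thus $\langle d',w\rangle\le T\delta/\mu_0$, and

$$\langle d',R\rangle=\langle\mu,v\rangle-\big(\rho\langle z',v\rangle-\langle d',u\rangle\big)-\langle d',w\rangle\ge F_k(v)-10e-T\delta/\mu_0 .$$

Minimize over $z'$ and use Lemma 3.3. ∎

### D.2 Proof of Theorem 5.2

Changing $\mu$ moves every return by at most $S\mu_0T=\epsilon/4$. It therefore suffices to prove the guarantees with error $\epsilon/2$ for the new $\mu$. Write $F_n=F_{k_n}(v_n)$ and $G_n=F_n-J^*_{\mathcal U_p}$.

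**Correctness.** By (6), Lemma 5.1 and step 2,

$$J^{\pi_n}_{\mathcal U_p}\le J^*_{\mathcal U_p}\le\bar J\le F_n\le J^{\pi_n}_{\mathcal U_p}+10t_n\Delta_n+\epsilon/4, \tag{9}$$

where we used $41T\delta/\mu_0\le\epsilon/4$. When the algorithm stops, the two ends differ by at most $\epsilon/2$.

**Number of rounds.** Insert $(d_{n+1},t_{n+1})$ into (5) for $F_{k_n}(v_n)$ and use its flow constraint. This gives

$$F_n\ge\langle d_{n+1},R\rangle+t_{n+1}\Delta_n\ge F_{n+1}-\delta+t_{n+1}\Delta_n .$$

All $t_n$ lie in $[T/(SA),T]$. Suppose round $n$ does not stop. Then $t_{n+1}\Delta_n\ge\epsilon/(40SA)\ge2\delta$, and (9) gives $G_n\le20t_n\Delta_n$. Consequently,

$$G_n-G_{n+1}\ge\tfrac12t_{n+1}\Delta_n\ge\max\Big(\frac\epsilon{80SA},\ \frac{t_{n+1}}{40\,t_n}G_n\Big).$$

Since $x\ge1+\ln x$, we have $\sum_{n<N}t_{n+1}/t_n\ge N-\ln(SA)$. Also $G_0\le2T$ and every $G_n\ge0$. If rounds $0,\dots,N$ all fail to stop, then

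$$\frac\epsilon{80SA}\le G_N\le2T\exp\Big(-\frac{N-\ln(SA)}{40}\Big).$$

Thus $N\le41\ln(160\,SAT/\epsilon)$.

**Cost of a round.** We verify the hypotheses of Fact A.2. Let $\pi$ be the uniform policy, $t^0=T-\mu_0/4$ and $d^0=d^\pi[t^0k]$. By Lemma D.1, this rational point satisfies every inequality in $W(k)$ with slack at least $\mu_0/(4A)$. The feasible set is bounded, so $W(k)$ can be solved within $\delta/2$.

Next let $\xi=\mu_0/(4T)$. The points $(d^0\pm\xi L^\pi e_s,\,t^0)$ are admissible in (5), and they give $F_k(v)\ge\xi\|v\|_\infty$. Since $\inf F_k=W(k)\le T$, we may minimize $F_k$ over the box $\|v\|_\infty\le T/\xi$, again within $\delta/2$. This completes step 1.

Step 2 maximizes a linear function over $\mathcal K$. We solve it with half the allowed error, shrink the answer slightly towards $0$, and round it within $\mathbf 1^\perp$ to a fixed polynomial number of bits. Bit lengths therefore do not grow from round to round. ∎

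### D.3 Proof of Proposition 5.3

**The case $p=\infty$.** Since $\|d^\pi[z]\|_1\ge T$, Lemma 3.3 gives $\mathcal Z^\pi=T\mathcal K$ for every $\pi$. Let $v^*$ be the nominal optimal value. For $z\in T\mathcal K$,

$$\langle d^\pi[z],R\rangle=\langle\mu-\rho z,v^*\rangle+\langle d^\pi[z],R-Mv^*\rangle\le\langle\mu-\rho z,v^*\rangle,$$

with equality when $\pi$ is greedy for $v^*$. Such a policy is therefore robustly optimal. Finding it and evaluating (1) are linear programs.

**Evaluation for bounded $S$.** Now $p$ and $S$ are constants, while $A$ is unbounded. Define

$$\varphi_{sa}=(\hat P_{sa},R(s,a))\in\mathbb R^{S+1},\qquad x_s=\sum_a\pi(a|s)\varphi_{sa},\qquad w_s=\|\pi(\cdot|s)\|_q .$$

Then

$$\{H^\pi P:P\in\mathcal U_p\}=\{H^\pi\hat P-\beta\operatorname{diag}(w)Y:\ Y\in\mathbb R^{S\times S},\ Y\mathbf 1=0,\ \|Y\|_p\le1\}.$$

Hölder's inequality gives one inclusion. For the other, take $Z_{sa}=(\pi(a|s)/w_s)^{q-1}Y_s$.

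So the robust return is a function $\Psi(x,w)$ of a constant number of variables. It is nonincreasing in $w$ and, by (2), $O(T^2)$-Lipschitz. Since $p$ is a fixed rational, "$\Psi(x,w)\ge y$" is a first-order formula with a constant number of variables: quantify universally over $Y$ and over the solution of the Bellman equation. Rounding $w$ down and bisecting on $y$ with Fact A.3 solves evaluation.

**Optimization for bounded $S$.** We construct a family of policies that has a constant number of parameters and contains a near-optimal one. Let $\pi^*$ be optimal, with data $(x^*,w^*)$, and let $\zeta$ be a small constant times $\epsilon/T^2$. For each $s$, let $\pi'(\cdot|s)$ minimize

$$\tfrac1q\|\pi(\cdot|s)\|_q^q+\zeta^{-2}\|x_s-x_s^*\|_2^2$$

over the simplex. Comparison with $\pi^*$ gives $w'_s\le w^*_s$ and $\|x'_s-x^*_s\|_2\le\zeta$. So $\pi'$ is $O(T^2\zeta)$-optimal. The KKT conditions give

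$$\pi'(a|s)=\langle\lambda_s,\varphi_{sa}\rangle_+^{\,p-1}$$

for some $\lambda_s\in\mathbb R^{S+1}$. The multiplier of the sum constraint is absorbed into $\lambda_s$ because $\hat P_{sa}$ sums to one. All these inner products are at most $1$.

Write $q=i/j$ with $i,j$ even. We approximate $y_+^{(p-1)/j}$ on $(-\infty,1]$ within $\zeta/A$ by a piecewise polynomial $f$. Set $f=0$ for $y\le2^{-m}$. On each interval $(2^{-l-1},2^{-l}]$ with $0\le l<m$, use the degree-$m$ Taylor polynomial at $2^{-l}$, with rounded coefficients. The binomial series converges with ratio at most $1/2$, so $m=O(\log(A/\zeta))$ suffices.

Let $f_{sa}=f(\langle\lambda_s,\varphi_{sa}\rangle)$ and $\pi_\lambda(a|s)=f_{sa}^j/\sum_{a'}f_{sa'}^j$, for those $\lambda$ where this is defined. At the KKT multipliers, $\pi_\lambda$ is within $O(\zeta)$ of $\pi'$ in $\ell_1$ at each state. So the family contains an $O(T^2\zeta)$-optimal policy.

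The breakpoints of $f$ define polynomially many hyperplanes in the constant-dimensional $\lambda$-space. They cut it into polynomially many cells, which can be enumerated in polynomial time. On each cell the $f_{sa}$ are polynomials in $\lambda$, and the data of $\pi_\lambda$ are determined by

$$x_s\sum_af_{sa}^j=\sum_af_{sa}^j\varphi_{sa},\qquad w_s^i\Big(\sum_af_{sa}^j\Big)^i=\Big(\sum_af_{sa}^i\Big)^j,\qquad w_s\ge0 .$$

Fact A.3 decides whether some $\lambda$ in the cell has $\Psi\ge y$, and finds one if so. Bisect on $y$, take the best cell, and round the resulting policy to a rational one. ∎

## Appendix E. NP-Hardness

### E.1 Proof of Theorem 3.7

We reduce from MAX-CUT. Forcing near-sign vectors by a comparison of norms is an idea from hardness proofs for matrix norms [22, 23]. The task here is to produce that comparison inside a valid $L_p$ ball. Implied constants depend only on $p$.

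**Construction.** Take two disjoint copies of the input graph, padded with isolated vertices so that the total number $n$ of vertices is large. Let $B$ be the Laplacian of this graph and $C$ its maximum cut. Then $0\preceq B\preceq2nI$ and $\max_{\xi\in\{\pm1\}^n}\xi^\top B\xi=4C$. Using opposite signs on the two copies gives a maximizer $\xi^*\perp\mathbf 1$.

The states are the vertices and two further states $+$ and $-$, so $S=n+2$. Pad $B$ with zeros. There is one action, and

$$\gamma=\tfrac12,\qquad\eta=n^{-4},\qquad\beta=n^{-7},\qquad\alpha=2(2S)^{-1/p},$$

$$\hat P=\tfrac1S\mathbf 1\mathbf 1^\top+\eta B,\qquad R=e_+-e_-,\qquad\mu=\tfrac1S\mathbf 1+\rho\alpha R .$$

The entries of $\hat P$ are at least $1/S-\eta\ge\beta$, so the standing assumption holds. We round $\mu$ at the end. Since $\hat PR=0$, the nominal value function is $R$.

**The adversary's problem.** Write $z=\alpha(R+w)$ with $w=(x,w_+,w_-)\perp\mathbf 1$ and $x\in\mathbb R^n$. In this subsection $w_\pm$ denote coordinates. Put $y=(I-\frac\eta2B)^{-1}w\perp\mathbf 1$ and $r=\rho\alpha S/2$. Then

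$$d[z]=\tfrac2S(\mathbf 1-ry),\qquad\langle d[z],R\rangle=-\rho\alpha(w_+-w_-).$$

By Lemma 3.3, the robust return is $-\rho\alpha g^*$, where $g^*$ is the maximum of $g=w_+-w_-$ subject to

$$|1+w_+|^p+|1-w_-|^p+\|x\|_p^p\le2\Big(\frac1S\sum_s|1-ry_s|^q\Big)^{p-1}. \tag{10}$$

Every feasible $w$ has $\|w\|_\infty\le1+2/\alpha$, because $\|z\|_p\le T=2$. For all $w$ in this box,

$$r\|y\|_\infty\le2r\|w\|_\infty\le4\rho S=O(n^{-6}).$$

Expand the right side of (10) to second order. The linear term vanishes because $y\perp\mathbf 1$. With $\lambda=qr^2/S$, the right side equals

$$2+\lambda\big(1+O(n^{-6})\big)\big(w_+^2+w_-^2+x^\top Qx\big). \tag{11}$$

Here $Q=(I-\frac\eta2B)^{-2}$ on $\mathbb R^n$, and $I+\eta B\preceq Q\preceq I+\eta B+O(n^{-6})I$.

**The quadratic form.** Put $\omega=1+4Cn^{-5}$. Then $\xi^{*\top}Q\xi^*\ge n\omega$. We claim that

$$\|x\|_p^p=n\quad\Longrightarrow\quad x^\top Qx\le n\omega\big(1+O(n^{-6})\big). \tag{12}$$

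Since $p>2$, the function $[t^p-1-\frac p2(t^2-1)]/(t-1)^2$ is positive for $t\ge0$, $t\ne1$. It tends to $p(p-2)/2>0$ at $t=1$ and to infinity as $t\to\infty$. So it is bounded below by a positive constant.

Let $\xi\in\{\pm1\}^n$ be a sign vector of $x$, and let $\Delta=\|x-\xi\|_2$. Summing the bound over $t=|x_i|$ gives $\|x\|_2^2\le n-c'\Delta^2$, where $c'>0$ depends only on $p$. Moreover,

$$x^\top Bx=\xi^\top B\xi+(x-\xi)^\top B(x+\xi)\le4C+4n^{3/2}\Delta .$$

Therefore

$$x^\top(I+\eta B)x\le n\omega+4\eta n^{3/2}\Delta-c'\Delta^2\le n\omega+4n^{-5}/c',$$

which proves (12).

**Bounds on $g^*$.** Let $m(\ell)=\max_{s\ge0}(\ell s^2-s^p)=m(1)\,\ell^{p/(p-2)}$. Let $\ell_\pm=\lambda\omega(1\pm Kn^{-6})$, with $K$ a large constant.

Bernoulli's inequality gives $|1+t|^p=(1+2t+t^2)^{p/2}\ge1+pt+t^2$. So the left side of (10) is at least $2+pg+w_+^2+w_-^2+\|x\|_p^p$. Compare this with (11), in which the coefficient of $w_\pm^2$ is less than one. Writing $\|x\|_p^p=ns^p$ and using (12), we get

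$$pg\le n(\ell_+s^2-s^p)\le n\,m(\ell_+).$$

Conversely, let $s\le1$ attain $m(\ell_-)$, and define $g\ge0$ by $2(1+g/2)^p=2+n\,m(\ell_-)$. Take $w=(s\xi^*,g/2,-g/2)\perp\mathbf 1$, which lies in the box above. The left side of (10) equals $2+n\ell_-s^2$, which is at most (11). So $w$ is feasible. Since $n\,m(\ell_-)=O(n\lambda)=O(n^{-12})$, we have $pg=n\,m(\ell_-)(1+O(n^{-6}))$.

**Recovering the cut.** The two bounds give

$$J_{\mathcal U_p}=-\Gamma\,\omega^{p/(p-2)}\big(1+O(n^{-6})\big),\qquad\Gamma=\rho\alpha n\,m(\lambda)/p\ge n^{-O(1)} .$$

The number $\Gamma$ depends only on $n$ and $p$. Replace $\alpha$ in the definition of $\mu$ by a rational within $\Gamma n^{-6}$. This changes all returns by $O(\Gamma n^{-6})$, and every number in the instance then has $O(\log n)$ bits.

An estimate of the robust return within $\Gamma n^{-6}$ determines $\omega$ within $O(n^{-6})$. It therefore determines the integer $C=n^5(\omega-1)/4$ within $O(1/n)$, and hence exactly. ∎

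### E.2 Proof of Theorem 5.4

We reduce from 3-SAT with $n$ variables and $m$ clauses. We first take $p=1$.

**Construction.** Define a kernel $Q$ with three actions on three layers of states. Unless specified, all actions at a state have the same effect.

- *Layer 0* consists of two absorbing states $s_+$ and $s_-$.
- *Layer 1* has one state for each of the $2n$ literals. There, action 1 leads to $s_+$ and the other actions lead to $s_-$. It also has a state $\mathsf t$ leading to $s_+$ and a state $\mathsf f$ leading to $s_-$.
- *Layer 2* has clause states $C_0,\dots,C_m$ and variable states $X_0,\dots,X_n$. For $j\ge1$, action $a$ at $C_j$ leads to the $a$-th literal of clause $j$. For $i\ge1$, state $X_i$ moves to each literal of variable $i$ with probability $1/2$. State $C_0$ leads to $\mathsf t$, and $X_0$ moves to each of $\mathsf t,\mathsf f$ with probability $1/2$.

Thus $S=3n+m+6$. Let $\ell(s)$ be the layer of $s$, and set

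$$\gamma=\tfrac12,\qquad\alpha=\tfrac1{100},\qquad\beta=\tfrac\alpha S,\qquad\hat P=\tfrac\alpha S\mathbf 1\mathbf 1^\top+(1-\alpha)Q,$$

$$\lambda=\frac{1-\alpha}2,\qquad\eta=\frac{\rho\lambda^2}{12(1-\lambda)},\qquad\Sigma=1+\frac\alpha S\sum_s\lambda^{\ell(s)} .$$

Since $\hat P\ge\beta$, the standing assumption holds for every $p$. Let $\mu$ be the distribution on $\{s_+,s_-\}$ with

$$\mu(s_+)-\mu(s_-)=\eta\Sigma-\alpha\lambda^2(m+1)/S. \tag{13}$$

Let $v$ equal $1$ on clause states, $-1$ on variable states and $0$ elsewhere, and take $R=Mv$. Then every policy has $v^\pi=v$ and $J^\pi=0$. Its robust return is minus the maximum in (7).

**The terms of (7).** Fix $\pi$. Under $Q$ and $\pi$, let $y(s)\in[-1,1]$ be the probability of absorption at $s_+$ minus that at $s_-$, starting from $s$. The matrix $G=(I-\lambda H^\pi Q)^{-1}$ satisfies

$$G(s,s_\pm)=\frac{\lambda^{\ell(s)}\,(1\pm y(s))}{2(1-\lambda)} .$$

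Because $G\mathbf 1$ is constant, $k^\top D^\pi=k^\top G$ for all $k\perp\mathbf 1$. The flow equation shows that the state marginal of $d^\pi$ is $G^\top\nu$, where $\nu=\mu+\frac\alpha S\mathbf 1$. This marginal is at most $\alpha$ at each state outside layer 0. At $s_\pm$ it equals $\bar d(1\pm\delta)$, where

$$\bar d=\frac\Sigma{1+\alpha}\in[0.99,1],\qquad\delta=\frac1\Sigma\sum_s\nu(s)\lambda^{\ell(s)}y(s).$$

Put $\Gamma=\rho\bar d/3$, which does not depend on $\pi$. Call a term of (7) *principal* if $s=s_\pm$, $i$ is a clause state $C$, and $j$ is a variable state $X$. When $\pi(a|s)=1/3$, a principal term equals

$$\Gamma\,\frac{1\pm\delta}{1\pm\eta Y},\qquad Y=y(C)-y(X)\in[-2,2]. \tag{14}$$

The term is increasing in $\pi(a|s)$, and some action has probability at least $1/3$. So for every policy, the maximum in (7) is at least each of the numbers (14).

**Completeness.** Suppose the formula has a satisfying assignment. Send true literals to $s_+$, false literals to $s_-$, and each clause to a true literal. Play uniformly in layer 0.

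Then $y(C)=1$ and $y(X)=0$ for all clause and variable states. The contributions of layer 1 to $\delta$ cancel in pairs, so (13) gives $\delta=\eta$. Every principal term therefore equals $\Gamma$.

The other terms with $s=s_\pm$ have $v(i)-v(j)\le1$, so they are at most $\Gamma(1+\eta)/(2-2/S)<\Gamma$. Terms with $s$ outside layer 0 are at most $\rho\alpha/(1-1/S)<\Gamma$. Hence $J^*_{\mathcal U_1}\ge-\Gamma$.

**Soundness.** Suppose $J^\pi_{\mathcal U_1}\ge-\Gamma(1+\eta/20)$. By (14), for both signs and every pair $(C,X)$,

$$\pm(\delta-\eta Y)\le\tfrac\eta{20}(1+2\eta)\le\tfrac\eta{16}.$$

The pair $(C_0,X_0)$ has $Y=1$, so $|Y-1|\le1/8$ for all pairs. Pairing with $X_0$ gives $y(C)\ge7/8$ for every clause state. Pairing with $C_0$ gives $|y(X)|\le1/8$ for every variable state.

The value of $y$ at a layer-2 state is an average over its successors. So every clause contains a literal with $y\ge7/8$, and no variable has two such literals. Setting these literals to true satisfies the formula. This assignment is computable from $\pi$ in polynomial time.

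**Extension to $p>1$.** The gap $\Gamma\eta/20$ is $\Theta(S^{-2})$. Suppose $p-1\le c_0/(S\ln S)$. Then $\mathcal U_1\subseteq\mathcal U_p$, and every $P\in\mathcal U_p$ satisfies

$$\|P-\hat P\|_1\le(3S^2)^{1/q}\beta\le e^{3c_0/S}\beta .$$

Shrinking $P$ towards $\hat P$ gives a kernel in $\mathcal U_1$ at $\ell_1$ distance $O(c_0S^{-2})$. By (2), for every policy,

$$0\le J^\pi_{\mathcal U_1}-J^\pi_{\mathcal U_p}\le O(c_0S^{-2}).$$

Choose $c_0$ and $c_1$ so that this error and $\epsilon$ are each at most one fifth of the gap. If the formula is satisfiable, every $\epsilon$-optimal policy for $\mathcal U_p$ meets the soundness condition and yields a satisfying assignment. An estimate of $J^*_{\mathcal U_p}$ within $\epsilon$ likewise separates satisfiable from unsatisfiable formulas. ∎
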